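# THE LEAST ACTION THAT HIDES A DIRECT CAUSE IN A SAMPLED SDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much steering an SDE with a wrong drift graph needs in order to reproduce irregularly sampled transitions. The true system is any smooth unit-noise diffusion on a torus of dimension $D\ge3$, and candidate drifts are bounded by a cap $c$. If a candidate must omit a true edge $k\to j$, its least action per observed interval is $(V/2+o(1))c^{-2}$, where $V$ is an explicit conditional variance of the true drift. If it must place $k$ at distance at least $\ell$ from $j$, the least action has order $c^{-4/3}$ for every $3\le\ell\le D-1$. If it must remove every directed path from $k$ to $j$, the least action stays bounded away from zero. Thus the order of the action separates parents, grandparents, remoter ancestors and non-ancestors, and makes no finer distinction. The lower bounds hold without reversibility or any bound on candidate derivatives. As a consequence, an edge-count penalty below a constant times $c^{-2}$ recovers the exact graph, and this order is sharp for the Lorenz96 graph.

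## 1 INTRODUCTION

A drift can omit a true edge and still reproduce the observations almost perfectly. This paper measures how close it can come.

The question arises from the PLACID study of least-action causal discovery (Anonymous, 2027). Its estimator restarts an SDE at each observation, steers it toward the next observation, and caps the controller. Its theory concerns the action of whole paths, and shows that a small sine ripple can preserve a *false* edge while this action vanishes. For whole paths the opposite error is excluded, because deleting a *true* edge has a fixed positive cost. The study notes that interval fitting and path comparison are different problems, and leaves guarantees for the former open.

We combine three of its objects: interval restarts, the cap and the drift graph. Suppose $k$ is a true parent of $j$. What is the least interval action of a capped drift in which $k$ reaches $j$ only through $\ell$ or more steps?

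Since a mediator must pass information through its own noisy coordinate, one might expect every additional mediator to change the exponent. Only the first two do.

| Candidate distance from $k$ to $j$ | Least interval action as $c\to\infty$ |
|---|---|
| $1$ | $0$ |
| at least $2$ | $(V/2+o(1))\,c^{-2}$ |
| at least $\ell$, for any $3\le\ell\le D-1$ | $\asymp c^{-4/3}$ |
| no directed path | $\asymp1$ |

The paper contributes:

- The exact asymptotic cost of omitting an edge, including its constant, for every smooth true drift.
- Matching bounds with exponent $4/3$ for all longer detours. The lower bound rests on a stability estimate with explicit dependence on the cap. The upper bound uses a relay supported on thin slabs.
- An oracle graph-recovery guarantee from sampled transitions that needs no bound on candidate Jacobians, with the sharp order of the admissible sparsity penalty.

## 2 RELATED WORK

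Drift graphs have an intervention semantics (Sokol & Hansen, 2014). The recovery bound closest to ours is Theorem A.1 of Anonymous (2027), which assumes small path action and a Lipschitz drift-error Jacobian. Our assumptions concern only sampled transitions and drift magnitude. Aalen et al. (2016) observed that sampling can make a mediated effect look direct. Inverse stability from sampled transitions is known for regular classes of scalar or reversible diffusions (Gobet et al., 2004; Nickl, 2024). Those results do not cover the growing, oscillatory, nonreversible candidates considered here.

The distance to the nearest model that falsifies a claim is a classical measure of evidence (Chernoff, 1959), recently applied to network mechanisms by He et al. (2026). Kang & Hajek (2021) give information lower bounds for edge recovery in linear Gaussian networks. We know of no earlier determination of this distance, or of its order, for nonparametric sampled diffusions under a graph-distance constraint.

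The idea of creating a missing coupling through oscillations comes from geometric control. Michalowsky et al. (2017) emulate absent links along directed paths using Lie brackets and time-dependent inputs. For SDEs, resonances between rough drift components can affect the limiting law (Kremp & Perkowski, 2023). Our relays are autonomous and must match transition densities at an optimal rate. We also borrow correctors and skew stream matrices from homogenization (Bensoussan et al., 1978; Fannjiang & Papanicolaou, 1994), and the use of multiplier norms for resolvent comparison from Borisov (2022).

## 3 INTERVAL-ACTION FRAMEWORK

### 3.1 DYNAMICS AND GRAPH DISTANCE

On $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$, with $D\ge3$, consider

$$dZ_t=\mu(Z_t)\,dt+dW_t,\qquad L_\mu=\tfrac12\Delta+\mu\cdot\nabla .$$

All drifts are $C^\infty$. The fixed true drift $\mu^\star$ has generator $L_\star$, semigroup $P_t$, transition density $p_t$ and stationary density $\rho^\star$, which is smooth and positive. A candidate $\mu$ has semigroup $Q_t$ and transition density $q_t$.

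For $k\ne j$, the graph $G(\mu)$ contains $k\to j$ if $\partial_k\mu_j\not\equiv0$. Write $|G(\mu)|$ for the number of these edges. Let $d_\mu(k,j)$ be the length of a shortest directed path from $k$ to $j$, with value $\infty$ if there is none.

### 3.2 LEAST ACTION ON AN OBSERVED INTERVAL

**Assumption 3.1** (Irregular gaps)**.** The observation gap has a lower semicontinuous probability density $\nu$ with compact support in $(0,\infty)$. We write $J$ for the open set $\{\nu>0\}$.

For example, the gap may be uniform on any short interval away from zero. Define the *interval action*

$$\mathcal I(\mu)=\int\nu(t)\,\mathcal I_t\,dt,\qquad 
\mathcal I_t=\int\rho^\star(x)\,\mathrm{KL}\big(p_t(x,\cdot)\,\|\,q_t(x,\cdot)\big)\,dx. \tag{1}$$

The inner divergence is the least energy $\frac12\mathbb E\int_0^t|u_s|^2ds$ of a control that steers the candidate from $x$ to the law $p_t(x,\cdot)$ (Dai Pra, 1991). This explains the name; the proofs use only (1).

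### 3.3 THE CAP AND THE PRICE OF A DETOUR

Fix a true edge $k\to j$. With $\|\mu\|_\infty=\max_l\sup|\mu_l|$, set

$$F_\ell(c)=\inf\{\mathcal I(\mu):\ \|\mu\|_\infty\le c,\ d_\mu(k,j)\ge\ell\}.$$

A controller with componentwise cap $c$ can restore the true drift exactly when $\|\mu-\mu^\star\|_\infty\le c$. That class lies between our classes with caps $c\pm\|\mu^\star\|_\infty$, so the results apply to it unchanged. The cap restricts the candidate drift. The optimal steering in (1) is unrestricted.

The part of $\mu_j^\star$ that requires $z_k$ is

$$r=\mu_j^\star-\mathbb E_{\rho^\star}[\mu_j^\star\mid Z_{-k}],\qquad V=\int r^2\rho^\star>0 .$$

The function $r$ is smooth and satisfies

$$\int r\mu_j^\star\rho^\star=V,\qquad \int rg\rho^\star=0\quad\text{whenever }\partial_kg\equiv0. \tag{2}$$

## 4 HOW MUCH ACTION DOES A DETOUR NEED?

### 4.1 THREE PRICES

**Theorem 4.1** (Least action by graph distance)**.** *Under Assumption 3.1, for every true edge $k\to j$, as $c\to\infty$:*

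*(a) $c^2F_2(c)\to V/2$.*

*(b) $F_\ell(c)\asymp c^{-4/3}$ for every $3\le\ell\le D-1$.*

*(c) $F_\ell(c)\asymp1$ for $\ell\ge D$, that is, when no directed path is allowed.*

*The implied constants depend only on $D$, $\mu^\star$ and $\nu$.*

Appendix A proves the lower bounds and Appendix B the upper bounds.

By (2), $V/2$ is also the least path action per unit time, $\frac12\int|\mu-\mu^\star|^2\rho^\star$, among drifts that omit the edge. For excluding these drifts, one sampled transition is therefore asymptotically worth $c^{-2}$ time units of continuous observation. This exchange rate does not depend on the gap distribution.

### 4.2 WHAT SMALL INTERVAL ACTION CONTROLS

Fix a probability density $\psi\in C_c^\infty(J)$, and average the candidate's endpoint law:

$$\rho_t(y)=\int\rho^\star(x)q_t(x,y)\,dx,\qquad \rho=\int\psi(t)\rho_t\,dt .$$

**Proposition 4.2** (Stability under a cap)**.** *Let $c$ be sufficiently large, and suppose*

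$$\|\mu\|_\infty\le c,\qquad \mathcal I(\mu)\le\varepsilon^2,\qquad c^{-1}\le\varepsilon\le c^{-2/3}. \tag{3}$$

*Then $e=\mu-\mu^\star$ satisfies, for Lipschitz $g$ and smooth $h$,*

$$\Big|\int g\,e\Big|\le C\sqrt\varepsilon\,\big(\|\nabla g\|_2+c\|g\|_2\big), \tag{4}$$

$$\Big|\int h\,e\,\rho\Big|\le C_h\,c\,\varepsilon^{3/2}. \tag{5}$$

*The constants do not depend on $\mu$, $c$ or $\varepsilon$.*

The proof occupies Appendices A.1–A.3. When $c\varepsilon^{3/2}$ is small, (5) forces $\int r\mu_j\rho$ to be close to $V$. If $\mu_j$ ignores $z_k$, the same integral against $\rho^\star$ is zero. The two densities must then differ by order $1/c$, which leads to (a). If the parents of $j$ also ignore $z_k$, estimate (4) gains a further factor $\sqrt\varepsilon$, which leads to (b).

### 4.3 RELAYS THAT ATTAIN THE BOUNDS

For a bounded function $a$, let $[a]$ be the least $\varepsilon\ge0$ such that, for all $u,v\in H^1$,

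$$\|au\|_2^2\le\varepsilon\|u\|_{H^1}^2,\qquad \Big|\int auv\Big|\le\varepsilon\|u\|_{H^1}\|v\|_{H^1}.$$

For a matrix field $H$, write $(\operatorname{div}H)_m=\sum_l\partial_lH_{ml}$.

**Proposition 4.3** (Action of a relay)**.** *Consider a sequence of drifts with smooth representations*

$$w\mu=\tfrac12\nabla w+\operatorname{div}H+B,\qquad H^\top=-H. \tag{6}$$

*Suppose that $H$ and $B$ are uniformly bounded, that $\|w-1\|_\infty\to0$, and that $[w-1]$, all $[H_{ml}]$ and all $[B_m-\mu_m^\star]$ are $O(\varepsilon)$ with $\varepsilon\to0$. Then*

$$\sqrt{2\mathcal I(\mu)}\le(1+o(1))\,\|w-1\|_{L^2(\rho^\star)}+O(\varepsilon).$$

Appendix B.1 gives the proof. For part (a) of the theorem, one mediator writes $r$ into a density ripple of height about $1/c$, and the target reads it with an oscillating drift of height about $c$.

For part (b), all mediators operate on the same thin slabs, whose total volume has order $c^{-2/3}$. Inside the slabs, each mediator passes a ripple to the next with only a constant-factor loss. The required ripple height has order $c^{-1/3}$, so its squared $L^2$ norm has order $c^{-4/3}$ for any fixed number of mediators.

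### 4.4 CONSEQUENCES FOR SPARSE RECOVERY AND TESTING

Call $\mu$ *$\lambda$-selected* if $\|\mu\|_\infty\le c$ and its value of $\mathcal I(\mu)+\lambda|G(\mu)|$ exceeds the infimum over this class by less than $\lambda/2$. Let $A_l$ consist of $l$ and its true parents.

**Corollary 4.4** (Sharp order of the sparsity penalty)**.** *There are $\kappa_1,\kappa_2>0$ such that, for all large $c$:*

*(i) If $0<\lambda\le\kappa_1c^{-2}$, every $\lambda$-selected drift has graph $G(\mu^\star)$.*

*(ii) If $|A_i\cap A_j|\ge3$ for some $i\ne j$ and $\lambda\ge\kappa_2c^{-2}$, no $\lambda$-selected drift has graph $G(\mu^\star)$.*

The Lorenz96 graph has $A_l=\{l-2,l-1,l,l+1\}$, so (ii) applies to every smooth periodic drift with that graph.

**Corollary 4.5** (Necessary sample sizes)**.** *Observe $M$ independent intervals started from $\rho^\star$, together with their gaps. Suppose a test has level $\alpha\in(0,1)$ over the class defining $F_\ell(c)$ and power at least $\alpha'\in(\alpha,1)$ at $\mu^\star$. Then $M\gtrsim c^2$ for $\ell=2$, and $M\gtrsim c^{4/3}$ for $3\le\ell\le D-1$.*

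Both corollaries are proved in Appendix C. We do not claim that these sample sizes suffice for the composite tests.

## 5 DISCUSSION AND CONCLUSION

At the observation times, the cap determines how much evidence separates a direct cause from an indirect one. A finite cap is enough for oracle graph recovery. As the cap grows, the evidence that an ancestor is a parent decays like $c^{-2}$, while the evidence that it is an ancestor at all persists.

The results concern the population quantity (1), with observed coordinates, a periodic state space and known unit noise. They are not guarantees for PLACID's endpoint loss or its optimizer. The upper-bound proofs also apply to a single fixed gap, whereas the lower bounds use Assumption 3.1. The constants in Theorem 4.1(b) are not determined. Our long relay uses backward edges to tell each mediator where the slabs are, so the price of a prescribed sparse graph, such as a directed ring, remains open.

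## A LOWER BOUNDS

In A.1–A.5 we assume (3). Implied constants may depend on $D,\mu^\star,\nu,\psi$ and on fixed test functions, but not on $\mu,c,\varepsilon$. We repeatedly use

$$\|e\|_\infty\lesssim c,\qquad c\varepsilon\ge1,\qquad c^{2/3}\varepsilon\le1 .$$

### A.1 THE ENDPOINT DENSITY AND ITS EXCEPTIONAL SET

Since $\nu$ is bounded below on compact subsets of $J$, the integral of $\mathcal I_t$ over any such subset is $O(\varepsilon^2)$. Data processing gives $\mathrm{KL}(\rho^\star\|\rho_t)\le\mathcal I_t$. By convexity,

$$\big\|\sqrt\rho-\sqrt{\rho^\star}\big\|_2^2\le\mathrm{KL}(\rho^\star\|\rho)\le\int\psi(t)\mathcal I_t\,dt\lesssim\varepsilon^2. \tag{7}$$

The inequality $|\rho-\rho^\star|\le2\sqrt{\rho^\star}\,|\sqrt\rho-\sqrt{\rho^\star}|+(\sqrt\rho-\sqrt{\rho^\star})^2$ yields

$$\int|g|\,|\rho-\rho^\star|\lesssim\varepsilon\|g\|_2+\varepsilon^2\|g\|_\infty. \tag{8}$$

For smooth $u$, integration by parts in time and Pinsker's inequality give

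$$\Big|\int(L_\mu u)\rho\Big|=\Big|\int\psi'(t)\int u\,(\rho_t-\rho^\star)\,dz\,dt\Big|\lesssim\varepsilon\|u\|_\infty. \tag{9}$$

**Lemma A.1.** *There is a constant $a_0>0$ such that the $2/c$-neighborhood $E^+$ of $E=\{\rho\le a_0\}$ has volume $O(\varepsilon^2)$.*

*Proof.* A unit-noise diffusion on $\mathbb R^D$ with drift components bounded by one has time-one density at least $a_1(D)>0$ at distances up to $3$ (Aronson, 1968). Lifting and rescaling give $q_{1/c^2}(x,y)\ge a_1c^D$ whenever $\operatorname{dist}(x,y)\le3/c$.

Put $\tilde\rho=\int\psi(t+c^{-2})\rho_t\,dt$. For large $c$ the shifted weights are supported in a fixed compact subset of $J$, so $\|\sqrt{\tilde\rho}-\sqrt{\rho^\star}\|_2^2\lesssim\varepsilon^2$ as in (7). Moreover,
$$\rho(y)=\int\tilde\rho(x)q_{1/c^2}(x,y)\,dx .$$
Hence, for $z\in E^+$, the average of $\tilde\rho$ over the ball of radius $1/c$ about $z$ is at most $C_Da_0$.

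We have $(\sqrt{\tilde\rho}-\sqrt{\rho^\star})^2\ge\rho^\star/2-\tilde\rho$. For small $a_0$, the average of the left side over that ball is therefore at least $\min\rho^\star/4$. Integrate over $z\in E^+$ and apply Fubini. □

### A.2 CORRECTORS HAVE SMALL ENERGY

Fix $\varphi\in C_c^\infty(J)$ and a smooth function $f_0$. Define

$$f=\int\varphi(t)P_tf_0\,dt,\qquad u=\int\varphi(t)Q_tf_0\,dt,\qquad \chi=u-f,$$

$$\xi=L_\mu u-L_\star f=-\int\varphi'(t)(Q_t-P_t)f_0\,dt .$$

The function $f$ does not depend on $\mu$. Pinsker's inequality, the maximum principle and the definition of $\xi$ give, respectively,

$$\|\chi\|_2+\|\xi\|_2\lesssim\varepsilon,\qquad \|\chi\|_\infty+\|\xi\|_\infty\lesssim1,\qquad e\cdot\nabla f=\xi-L_\mu\chi. \tag{10}$$

**Lemma A.2.** *The energy $\eta^2=\int|\nabla\chi|^2\rho$ is $O(\varepsilon)$.*

*Proof.* Use $|\nabla u|^2=L_\mu(u^2)-2uL_\mu u$, followed by (8)–(10):

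$$\int|\nabla u|^2\rho=-2\int(f+\chi)(L_\star f+\xi)\rho+O(\varepsilon)=-2\int f(L_\star f)\rho^\star+O(\varepsilon).$$

By stationarity, the main term equals $\int|\nabla f|^2\rho^\star$, which is $\int|\nabla f|^2\rho+O(\varepsilon)$. Expanding $u=f+\chi$ gives

$$\eta^2=-2\sum_l\int\partial_lf\,\partial_l\chi\,\rho+O(\varepsilon). \tag{11}$$

Fix $l$. Let $d_l(z)$ be the distance from $z$ to $E$ along the $l$th coordinate circle, with value $\infty$ if that circle misses $E$. Set $\zeta=\min(1,c^{1/3}d_l)$. This function is measurable, is Lipschitz in $z_l$, and vanishes on $E$.

The set $\{\zeta<1\}$ is covered by $O(c^{2/3})$ translates of $E^+$. Thus

$$|\{\zeta<1\}|\lesssim c^{2/3}\varepsilon^2\le\varepsilon,\qquad \|\partial_l\zeta\|_2^2\lesssim c^{4/3}\varepsilon^2\le1 .$$

Integration by parts in $z_l$ now gives

$$\Big|\int\partial_lf\,\partial_l\chi\,\zeta\rho^\star\Big|\lesssim\|\chi\|_2\,(1+\|\partial_l\zeta\|_2)\lesssim\varepsilon .$$

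To replace $\zeta\rho^\star$ by $\rho$, note that

$$\int\frac{(\rho-\zeta\rho^\star)^2}{\rho}\le2\int_{\{\zeta<1\}}\rho+2\int_{E^c}\frac{(\rho-\rho^\star)^2}{\rho}\lesssim\varepsilon .$$

The first term is bounded using (8), and the second using (7) and $\rho>a_0$ on $E^c$. By Cauchy–Schwarz, the replacement costs $O(\eta\sqrt\varepsilon)$. Hence (11) gives $\eta^2\lesssim\varepsilon+\eta\sqrt\varepsilon$, which proves the claim. □

### A.3 PROOF OF PROPOSITION 4.2

**Reduction to correctors.** The gradients of the functions $f$ above span $\mathbb R^D$ at every point $x$. Indeed, suppose a vector $v$ annihilates all of them. Then $v\cdot\nabla P_tf_0(x)=0$ for all $t\in J$ and all smooth $f_0$. Analyticity of the semigroup extends this to all $t>0$, and letting $t\to0$ gives $v=0$.

By compactness, we can choose finitely many such functions $f^s$ for which $\Sigma=\sum_s\nabla f^s(\nabla f^s)^\top$ is everywhere invertible. Then

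$$e=\sum_s(e\cdot\nabla f^s)\,\Sigma^{-1}\nabla f^s .$$

The coefficients $\Sigma^{-1}\nabla f^s$ are fixed and smooth. It therefore suffices to prove (4) and (5) with $e\cdot\nabla f$ in place of $e$.

**Estimate (4).** Let $\omega=\min(1,c\operatorname{dist}(\cdot,E))$. Both $\omega$ and $\nabla\omega$ vanish almost everywhere on $E$, and $|\nabla\omega|\le c$. Lemmas A.1 and A.2 give

$$\|1-\omega\|_2\lesssim\varepsilon,\qquad \|\mathbf 1_{E^c}\nabla\chi\|_2\lesssim\sqrt\varepsilon .$$

By (10),

$$\int g\,e\cdot\nabla f=\int g(1-\omega)\,e\cdot\nabla f+\int g\omega\,(\xi-\mu\cdot\nabla\chi)+\tfrac12\int\nabla(g\omega)\cdot\nabla\chi .$$

Each term is at most a constant times $\sqrt\varepsilon\,(\|\nabla g\|_2+c\|g\|_2)$. This proves (4).

**Estimate (5).** The product rule and (10) give

$$h\,e\cdot\nabla f=h\xi-L_\mu(h\chi)+\chi L_\star h+\nabla h\cdot\nabla\chi+\chi\,e\cdot\nabla h .$$

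Integrate against $\rho$. The first three terms contribute $O(\varepsilon)$ by (8)–(10). The fourth contributes $O(\sqrt\varepsilon)$ by Lemma A.2.

In the last term, replacing $\rho$ by $\omega\rho^\star$ costs at most a constant times

$$c\int|\chi|\,|\rho-\rho^\star|+c\,\|\chi\|_2\|1-\omega\|_2\lesssim c\varepsilon^2 .$$

Now apply (4) to each $g=\omega\chi\rho^\star\partial_lh$. Since $\|\nabla g\|_2+c\|g\|_2\lesssim\sqrt\varepsilon+c\varepsilon\lesssim c\varepsilon$, the remaining integral is $O(c\varepsilon^{3/2})$. This dominates the other errors because $c\varepsilon\ge1$. □

Taking $h=r$ in (5), and using (2) and (8), we obtain

$$\int r\mu_j\rho=V+O(c\varepsilon^{3/2}). \tag{12}$$

### A.4 THE CONSTANT FOR A MISSING EDGE

Fix $\kappa>0$. Lower semicontinuity lets us choose $\psi\le(1+\kappa)\nu$. Then (7) gives $\mathrm{KL}(\rho^\star\|\rho)\le(1+\kappa)\mathcal I(\mu)$.

Let $\partial_k\mu_j\equiv0$. We may assume $\mathcal I(\mu)\le(V+1)c^{-2}$ and take $\varepsilon=\sqrt{V+1}/c$. The error in (12) is then $o(1)$, uniformly in $\mu$.

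For any smooth $g>-1$, apply $\log x\le x-1$ to $x=(1+g)\rho/\rho^\star$ and integrate against $\rho^\star$. This gives

$$\mathrm{KL}(\rho^\star\|\rho)\ge\int\rho^\star\log(1+g)-\int g\rho .$$

Choose $g=-r\mu_j/c^2$. Then $|g|\le|r|/c$, and $\int g\rho^\star=0$ by (2). The first integral is therefore at least $-V/(2c^2)-O(c^{-3})$. By (12), $-\int g\rho=(V+o(1))c^{-2}$. Consequently,

$$(1+\kappa)\,c^2\,\mathcal I(\mu)\ge V/2-o(1).$$

Letting $c\to\infty$ and then $\kappa\to0$ proves $\liminf c^2F_2(c)\ge V/2$.

### A.5 DISTANCE AT LEAST THREE

Suppose $d_\mu(k,j)\ge3$, and define

$$\phi=(c^2-\tfrac12\Delta)^{-1}\mu_j=\int_0^\infty \exp(-c^2t)\,\exp(t\Delta/2)\,\mu_j\,dt .$$

The heat-kernel bound $\|\nabla\exp(t\Delta/2)\mu_j\|_\infty\lesssim ct^{-1/2}$ and the maximum principle give $c\|\phi\|_\infty+\|\nabla\phi\|_\infty\lesssim1$.

Test the equation for $\phi$ against $\phi$. Using (4) and $c\sqrt\varepsilon\ge1$,

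$$c^2\|\phi\|_2^2+\tfrac12\|\nabla\phi\|_2^2=\int\phi\,(e_j+\mu_j^\star)\lesssim\sqrt\varepsilon\,\big(\|\nabla\phi\|_2+c\|\phi\|_2\big).$$

Thus $\Phi=c|\phi|+|\nabla\phi|$ satisfies

$$\|\Phi\|_\infty\lesssim1,\qquad \|\Phi\|_2\lesssim\sqrt\varepsilon. \tag{13}$$

Write $\mu_j=g-L_\mu\phi$, where $g=c^2\phi+\sum_i\mu_i\partial_i\phi$. The function $\phi$ depends only on coordinates on which $\mu_j$ depends. Hence $g$ depends only on coordinates $l$ with $d_\mu(l,j)\le2$, including $j$ itself, and so $\partial_kg\equiv0$. Since $|g|\lesssim c\Phi$, equations (2), (8) and (13) give

$$\Big|\int rg\rho\Big|=\Big|\int rg\,(\rho-\rho^\star)\Big|\lesssim c\varepsilon^{3/2}.$$

For the other term, use $rL_\mu\phi=L_\mu(r\phi)-\phi L_\mu r-\nabla r\cdot\nabla\phi$. The last two summands are $O(\Phi)$ pointwise. Equations (8), (9) and (13) therefore give $|\int r(L_\mu\phi)\rho|\lesssim\sqrt\varepsilon\le c\varepsilon^{3/2}$.

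Comparison with (12) yields

$$V\le C\,c\,\varepsilon^{3/2}.$$

Choose $a\in(0,1]$ with $Ca^{3/2}<V$. For large $c$, the value $\varepsilon=ac^{-2/3}$ lies in the range of (3) and contradicts this inequality. Hence $F_\ell(c)\ge a^2c^{-4/3}$ for all $\ell\ge3$.

### A.6 NO DIRECTED PATH

If $d_\mu(k,j)=\infty$, then $j$ and its ancestors solve an autonomous SDE that does not involve coordinate $k$. Thus $\partial_kQ_tf=0$ for $f(z)=\exp(\mathrm iz_j)$.

Suppose a sequence of such drifts had $\mathcal I(\mu)\to0$. Pinsker's inequality would give $\int\nu(t)\|Q_tf-P_tf\|_2^2\,dt\to0$. Then $\partial_kP_tf=0$ for $t\in J$, and by analyticity for all $t>0$. Differentiating at $t=0$ gives

$$0=\partial_kL_\star f=\mathrm i\,f\,\partial_k\mu_j^\star,$$

a contradiction. This proves the lower bound in Theorem 4.1(c). The candidate $\mu=0$ gives its upper bound.

## B UPPER BOUNDS

We use $[a+a']\le2[a]+2[a']$ and three elementary estimates.

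- **(M1)** $[a]\le\|a\|_\infty+\|a\|_\infty^2$.
- **(M2)** If $g$ is smooth, $s$ is $2\pi$-periodic with mean zero and $n\in\mathbb N$, then $[g\,s(nz_i)]\le C_g(\|s\|_\infty^2+\|s\|_\infty/n)$. This follows by integrating by parts once in $z_i$.
- **(M3)** If $|a|\le\Lambda$ and $a$ vanishes unless $z_i\in A\subset\mathbb T$, then $[a]\le C_\Lambda|A|$. This follows by applying $H^1(\mathbb T)\subset L^\infty(\mathbb T)$ on each coordinate circle.

### B.1 PROOF OF PROPOSITION 4.3

All bounds are uniform along the sequence and for $t$ in compact subsets of $(0,\infty)$. We may assume $1/2\le w\le2$.

**Resolvents.** Equation (6) and skew symmetry give

$$wL_\mu u=\operatorname{div}\big((\tfrac w2I-H)\nabla u\big)+B\cdot\nabla u .$$

For complex $\zeta$, set $A_\zeta=\zeta-L_\star$ and $\tilde A_\zeta=w(\zeta-L_\mu)$. For a fixed large $\zeta_0>0$, the quadratic forms of $A_{\zeta_0}$ and $\tilde A_{\zeta_0}$ have real part $\gtrsim\|u\|_{H^1}^2$ and modulus $\lesssim\|u\|_{H^1}^2$. Their values therefore lie in a fixed sector of half-angle less than $\pi/2$.

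It follows that, for some fixed $\theta_0>\pi/2$, both forms have modulus $\gtrsim\|u\|_{H^1}^2$ throughout $\mathcal S=\{|\arg(\zeta-\zeta_0)|\le\theta_0\}$. By Lax–Milgram, both inverses are uniformly bounded from $H^{-1}$ to $H^1$ on $\mathcal S$. Elliptic regularity and duality show that $A_\zeta^{-1}$ maps $L^2\to H^2$ and $H^{-2}\to L^2$ with norm $O(1+|\zeta|)$.

The difference $T=\tilde A_\zeta-A_\zeta$ has bilinear form

$$\int\zeta(w-1)uv+\big(\tfrac{w-1}2I-H\big)\nabla u\cdot\nabla v-v\,(B-\mu^\star)\cdot\nabla u .$$

By the definition of $[\cdot]$, up to a factor $O(1+|\zeta|)$:

- $T$ has norm at most $\varepsilon$ from $H^2$ to $H^{-2}$;
- $T$ has norm at most $\sqrt\varepsilon$ from $H^2$ to $H^{-1}$, and from $H^1$ to $H^{-2}$.

The identity

$$\tilde A_\zeta^{-1}-A_\zeta^{-1}=-A_\zeta^{-1}TA_\zeta^{-1}+A_\zeta^{-1}T\tilde A_\zeta^{-1}TA_\zeta^{-1}$$

then bounds the left side on $L^2$ by $C(1+|\zeta|)^4\varepsilon$. Integrate against $\exp(t\zeta)$ along $\partial\mathcal S$. For $K_t=Q_tw^{-1}$, whose kernel is $q_t(x,y)/w(y)$, this gives

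$$\|K_t-P_t\|_{L^2\to L^2}\lesssim\varepsilon. \tag{14}$$

**Equicontinuity.** We use the De Giorgi–Nash estimate (Gilbarg & Trudinger, 2001, Theorem 8.24). For a uniformly elliptic divergence-form equation on $\mathbb T^D$ with bounded, possibly nonsymmetric coefficients and right side $f\in L^D$, it gives $\|u\|_{C^\vartheta}\le C(\|u\|_2+\|f\|_D)$. Here $C$ and $\vartheta>0$ depend only on the dimension and the coefficient bounds.

Consequently, $R=\tilde A_{\zeta_0}^{-1}$ and $R^*$ map $L^D\to C^\vartheta$ boundedly. By Sobolev embedding they also map $L^2\to L^{2D/(D-2)}$. Interpolation shows that each application lowers $1/p$ by $1/D$ for $2\le p\le D$. Thus $(Rw)^D$ and $(R^*w)^D$ map $L^2\to C^\vartheta$ boundedly.

Since $Rw=(\zeta_0-L_\mu)^{-1}$,

$$K_t=(Rw)^D\,\big\{(\zeta_0-L_\mu)^{2D}K_t\big\}\,(wR)^D .$$

The middle factor is bounded on $L^2$ by the same contour integral. The outer factors then make the kernels of $K_t$ uniformly bounded and uniformly Hölder in both variables.

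**Kernels and entropy.** The relation $K_{2t}=K_twK_t$ gives

$$K_{2t}-P_{2t}=K_tw(K_t-P_t)+(K_t-P_t)wP_t+P_t(w-1)P_t .$$

The first two terms have Hilbert–Schmidt norm $O(\varepsilon)$, by (14) and the kernel bounds. The kernel of the third is $O(\varepsilon)$ pointwise, because $[w-1]\lesssim\varepsilon$ and $p_t$ is smooth. Therefore $q_t/w-p_t$ is $O(\varepsilon)$ in $L^2(dx\,dy)$. By equicontinuity it also tends to zero uniformly.

Since $p_t$ is bounded below, $g=q_t/p_t-1$ tends to zero uniformly and differs from $w(y)-1$ by $O(\varepsilon)$ in $L^2$. Using $\int p_tg\,dy=0$,

$$\mathcal I_t=\iint\rho^\star(x)\,p_t\,\{g-\log(1+g)\}=(\tfrac12+o(1))\iint\rho^\star(x)\,p_t\,g^2 .$$

The $y$-marginal of $\rho^\star(x)p_t(x,y)$ is $\rho^\star$. The triangle inequality and integration against $\nu$ finish the proof. □

### B.2 ONE MEDIATOR

Choose $i\notin\{j,k\}$. Let $s$ be smooth and $2\pi$-periodic, with mean zero and $\|s\|_\infty<1$. Its mean square $\varsigma>0$ can be taken arbitrarily close to one.

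Put $n=\lceil c^{7/4}\rceil$ and $\theta=nz_i$, and define

$$w=1+\frac{r\,s(\theta)}{\varsigma c},\qquad 
\mu_j=\mu_j^\star-r+c\,s(\theta),\qquad 
\mu_i=\mu_i^\star+\frac{n\,r\,s'(\theta)}{2\varsigma c\,w}. \tag{15}$$

The other components equal those of $\mu^\star$. Then $\partial_k\mu_j\equiv0$. Since $\mu_i=O(c^{3/4})$, the cap holds for large $c$.

Let $S_1$ and $S_2$ be the mean-zero primitives of $s$ and $s^2/\varsigma-1$. Set

$$H_{ji}=-H_{ij}=n^{-1}\{cS_1(\theta)+rS_2(\theta)\},$$

with all other entries zero, and define $B$ by (6).

In component $j$, the divergence of $H$ cancels $cs+r(s^2/\varsigma-1)$. In component $i$, the fast derivative in $\frac12\partial_iw$ cancels the term containing $s'$. What remains is

$$B-\mu^\star=c^{-1}g(z)\,s(\theta)+O(1/n)$$

uniformly, for a fixed smooth vector field $g$.

By (M1) and (M2), Proposition 4.3 applies with $\varepsilon=c^{-3/2}$. Periodic averaging gives $c^2\|w-1\|_{L^2(\rho^\star)}^2\to V/\varsigma$. Hence $\limsup c^2F_2(c)\le V/(2\varsigma)$. Letting $\varsigma\to1$ completes Theorem 4.1(a).

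### B.3 AN EXACT RELAY IDENTITY

Let $D\ge4$, and relabel the coordinates so that $k=1$ and $j=D$. To each target $p\in\{3,\dots,D\}$ assign a gate coordinate: $g(p)=D$ for $p<D$, and $g(D)=D-1$. In particular, $g(p)\ne p$. Fix a nonnegative $\beta\in C_c^\infty(-1,1)$ with $\int\beta=2\pi$.

**Lemma B.1.** *For each $p$ there are a smooth function $\delta^p(y)$ and a smooth skew matrix $H^p(y)$, compactly supported in $|y_{g(p)}|<1$ and $2\pi$-periodic in the other variables, such that*

$$\delta^p\cos y_{m-1}-\tfrac12\partial_m\delta^p-(\operatorname{div}H^p)_m=\mathbf 1_{\{m=p\}}\,\beta(y_{g(p)}),\qquad 3\le m\le D. \tag{16}$$

*Proof.* Drop the superscript and solve the equations in decreasing order of $m$. For $m=D$, take $H=0$, with $\delta=\beta(y_{D-1})/\cos y_{D-1}$ if $p=D$ and $\delta=0$ otherwise.

Now let $3\le m<D$. Suppose $\delta$ and $H$ depend only on $y_m,\dots,y_D$ and solve all equations with index greater than $m$. Put

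$$a=\mathbf 1_{\{m=p\}}\beta(y_{g(p)})+\tfrac12\partial_m\delta+(\operatorname{div}H)_m,$$

which also depends only on those variables. Replace $\delta$ by $\delta+2a\cos y_{m-1}$. In terms of the old $\delta$, the left side minus the right side of (16) becomes

$$(\delta-\partial_ma)\cos y_{m-1}+a\cos2y_{m-1}\quad\text{in equation }m,$$

$$(2a\cos y_{l-1}-\partial_la)\cos y_{m-1}\quad\text{in each equation }l>m .$$

Each defect has mean zero in $y_{m-1}$, which is not the gate variable. For every $l\ge m$, add the mean-zero $y_{m-1}$-primitive of the $l$th defect to $H_{l,m-1}$, and subtract it from $H_{m-1,l}$.

This removes all these defects and otherwise changes only $(\operatorname{div}H)_{m-1}$. Support and periodicity are preserved, and the new fields depend only on $y_{m-1},\dots,y_D$. The induction continues down to $m=3$. □

### B.4 A DETOUR THROUGH EVERY COORDINATE

**Slabs.** Let $N$ be a large integer, and put $n=N^3$ and $y=nz$. Extend $\beta$, $\delta^p$ and $H^p$ with period $2\pi N^2$ in their gate variables.

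Take $\gamma_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, extend it with the same period, and set

$$\gamma(y)=1-(1-\gamma_0(y_{D-1}))(1-\gamma_0(y_D)).$$

Let $\Gamma$ be the set of $z$ for which $nz_{D-1}$ or $nz_D$ is within distance $2$ of $2\pi N^2\mathbb Z$. Its volume is $O(N^{-2})$. By (M3), any uniformly bounded function $a$ supported in $\Gamma$ has $[a]=O(N^{-2})$.

**The downstream drift.** Let $H^0(y)$ be the skew matrix with

$$H^0_{m,m-1}=-H^0_{m-1,m}=\gamma\sin y_{m-1},\qquad 3\le m\le D,$$

and all other entries zero. Define

$$\mu_m(z)=n\,(\operatorname{div}_yH^0)_m(nz),\qquad 3\le m\le D. \tag{17}$$

This component depends only on $z_{m-1},z_m,z_{D-1},z_D$. Whatever we choose for $\mu_1$ and $\mu_2$, no edge increases the coordinate index by more than one. Hence

$$d_\mu(1,D)\ge D-1 .$$

Near the support of each $\delta^p$ we have $\gamma=1$, so $\mu_m=n\cos y_{m-1}$ there.

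**The ripple and the stream matrix.** Let $s_N$ be the mean-zero $2\pi$-periodic primitive of $\theta\mapsto N^2\beta(N^2\theta)-1$. It satisfies $\|s_N\|_\infty\le4\pi$.

Let $U^p(z)$ be the skew matrix whose $(p,g(p))$ entry is $N^{-1}\mu_p^\star(z)\,s_N(Nz_{g(p)})$ and whose only other nonzero entry is the opposite one. Set

$$w=1+\frac1N\sum_{p=3}^D\mu_p^\star(z)\,\delta^p(nz),\qquad 
H=H^0(nz)+\frac1N\sum_{p=3}^D\mu_p^\star(z)\,H^p(nz)+\sum_{p=3}^DU^p .$$

Complete the drift by

$$\mu_m=w^{-1}\big\{\mu_m^\star+\tfrac12\partial_mw+(\operatorname{div}H)_m\big\},\qquad m=1,2 .$$

The matrix $H$ is uniformly bounded, and the first derivatives of $w$ and $H$ are $O(n)$. Thus $\|\mu\|_\infty\le C_0N^3$, with $C_0$ independent of $N$.

**The remainder.** Define $B$ by (6). By construction, $B_m=\mu_m^\star$ for $m=1,2$.

For $m\ge3$, equation (17) cancels the divergence of $H^0(nz)$. The terms carrying the factor $n/N=N^2$ combine according to (16). Derivatives falling on the coefficients $\mu_p^\star$ of $\delta^p$ and $H^p$ are supported in $\Gamma$. Therefore

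$$B_m=N^2\mu_m^\star\,\beta(nz_{g(m)})-\sum_p(\operatorname{div}U^p)_m+O(N^{-1})\mathbf 1_\Gamma .$$

Since $g(p)\ne p$, there are fixed smooth functions $h_{mp}$ such that

$$\sum_p(\operatorname{div}U^p)_m=\mu_m^\star\,\{N^2\beta(nz_{g(m)})-1\}+\frac1N\sum_ph_{mp}(z)\,s_N(Nz_{g(p)}).$$

Subtracting gives

$$B_m-\mu_m^\star=-\frac1N\sum_ph_{mp}(z)\,s_N(Nz_{g(p)})+O(N^{-1})\mathbf 1_\Gamma .$$

**The action.** By (M2) and (M3), the quantities $[w-1]$, $[H_{ml}]$ and $[B_m-\mu_m^\star]$ are all $O(N^{-2})$. The function $w-1$ is $O(1/N)$ and is supported in $\Gamma$, so $\|w-1\|_{L^2(\rho^\star)}=O(N^{-2})$.

Proposition 4.3 gives $\mathcal I(\mu)=O(N^{-4})$. Choosing $N=\lfloor(c/C_0)^{1/3}\rfloor$ yields

$$F_\ell(c)\le F_{D-1}(c)\lesssim c^{-4/3},\qquad 3\le\ell\le D-1 .$$

Together with Appendix A.5, this proves Theorem 4.1(b). □

## C PROOFS OF THE COROLLARIES

### C.1 SPARSE RECOVERY

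Write $s^\star=|G(\mu^\star)|$. For large $c$ the true drift is admissible, so every $\lambda$-selected drift satisfies

$$\mathcal I(\mu)+\lambda|G(\mu)|<\lambda(s^\star+\tfrac12).$$

In particular, $|G(\mu)|\le s^\star$. Choose $\kappa_1$ so that $\kappa_1(s^\star+1)$ is smaller than the value $V/2$ of every true edge. If $\lambda\le\kappa_1c^{-2}$ and $c$ is large, Theorem 4.1(a) forces $G(\mu)$ to contain every true edge. This proves (i).

For (ii), use construction (15) for the given pair $i\ne j$, with $r$ replaced by $\mu_j^\star$. The cap and action estimates in Appendix B.2 used only that $r$ is smooth and $i\ne j$. The resulting drift is thus admissible and has $\mathcal I(\mu)\le Cc^{-2}$.

Now $j$ has the single parent $i$, and $\mu_i$ depends only on coordinates in $A_i\cup A_j$. The number of edges into $i$ and $j$ is at most

$$|A_i\cup A_j|\le|A_i|+|A_j|-3,$$

whereas the true number is $|A_i|+|A_j|-2$. If $\lambda\ge2Cc^{-2}$, the infimum of the penalized action is therefore at most $\lambda(s^\star-\frac12)$. Every $\lambda$-selected drift then has fewer than $s^\star$ edges. □

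### C.2 TESTING

The relative entropy between the laws of the $M$ intervals under $\mu^\star$ and under $\mu$ is $M\mathcal I(\mu)$. Apply data processing to the test's decision and take the infimum over the null class:

$$M\,F_\ell(c)\ge\alpha'\log\frac{\alpha'}{\alpha}+(1-\alpha')\log\frac{1-\alpha'}{1-\alpha}>0 .$$

Theorem 4.1 gives both conclusions. □
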